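# A SHORT PROOF OF THE CONVERGENCE OF THE HYPERBOLOID APPROXIMATION PROCEDURE FOR THE PERTURBED EUCLIDEAN MULTIFACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

In 1973, Eyster, White and Wierwille introduced the Hyperboloid Approximation Procedure (HAP), which relocates all new facilities at once in order to minimize a smoothed sum of weighted Euclidean distances. In 1993, Rosen and Xue established its convergence under the assumption that every new facility is chained to an existing one. In this paper, we give a much shorter proof of their theorem: for every fully chained problem, every perturbation $\epsilon>0$ and every initial point, the HAP strictly decreases the objective function at each nonoptimal iterate and converges to the unique minimizer. Descent follows from the parallelogram law in a single computation, and the same computation covers the Gauss-Seidel version of the procedure.

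---

The Euclidean multifacility location (EMFL) problem asks where to put $n$ new facilities so that a weighted sum of their distances, to $m$ existing facilities and to one another, is as small as possible. Let $a_1,\ldots,a_m\in\mathbb R^d$ be the existing locations, and let $w_{ji}\ge0$ and $v_{jk}=v_{kj}\ge0$ be the weights. The sum of distances need not be differentiable where facilities coincide, so one fixes $\epsilon>0$ and minimizes the perturbed function

$$
f(x)=\sum_{j=1}^{n}\sum_{i=1}^{m}w_{ji}\sqrt{\|x_j-a_i\|^2+\epsilon}\;+\sum_{1\le j<k\le n}v_{jk}\sqrt{\|x_j-x_k\|^2+\epsilon}
\tag{1}
$$

over $x=(x_1,\ldots,x_n)\in\mathbb R^{n\times d}$. A minimizer of $f$ is called an $\epsilon$-optimal solution.

The iterative methods for this problem go back to the single facility algorithm of Weiszfeld (1937) and its multifacility extension by Miehle (1958). Eyster, White and Wierwille (1973) applied the idea to (1) and obtained the HAP. Ostresh (1977) established descent for sufficiently small $\epsilon$, and Morris (1981) established convergence when the facilities are moved one at a time. Rosen and Xue (1993) settled the original procedure, in which they all move together. Theirs is the only proof of this result that we know.

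Most of the work in that proof goes into strict descent. An estimate is first derived through twelve numbered formulas (their (10)–(21)). It forces a decrease when a new facility that exchanges directly with an existing one is moved. The remaining situation is handled by two lemmas, an auxiliary location problem in which a new facility is reclassified as existing, and a case distinction along a chain. Existence of the minimizer is proved separately, and strict convexity is quoted from the literature.

In this paper, we replace all of the descent argument by two displayed formulas, (5) and (6). We treat new and existing facilities alike and sum over linked pairs instead of over facilities. The decrease in $f$ is then bounded below by a sum with one square for each link, namely the squared length of the *sum* of the displacements of its two ends. If anything moves, some link has exactly one moving end, and its square is positive. The same link gives strict convexity. Existence of the minimizer is a by-product of convergence, and no outside result is needed beyond elementary analysis.

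The individual tools are known. Bounding a square root by its tangent is the usual way to analyze Weiszfeld-type methods; see Voss and Eckhardt (1980), Chi and Lange (2014) and Beck and Sabach (2015). Our sum of squares is a signless Laplacian form (see Cvetković, Rowlinson and Simić 2007). It is the form of the matrix $2D-A$ in the classical convergence criterion for the Jacobi method applied to a positive definite matrix $A$ with diagonal $D$ (see Young 1971). Tuck, Hallac and Boyd (2018) use the corresponding bound on a graph Laplacian to analyze a damped parallel method for problems with quadratic coupling. The final passage to the limit is the standard one for monotone algorithms (Meyer 1976), and Rosen and Xue also use it. Our contribution is the short route from these tools to the theorem.

Section 1 defines the HAP in terms of links. Section 2 proves the descent property, and Section 3 proves global convergence. Section 4 treats the Gauss-Seidel HAP.

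## 1. THE PROCEDURE

Number the existing facilities $n+1,\ldots,n+m$, and write $x_{n+i}=a_i$ for every $x\in\mathbb R^{n\times d}$. A difference $h=y-x$ therefore has $h_p=0$ for $p>n$. Give the unordered pair $\{j,n+i\}$ the weight $w_{ji}$, and the unordered pair $\{j,k\}$ of distinct new facilities the weight $v_{jk}$. A pair $\{p,q\}$ whose weight $c_{pq}$ is positive is a *link*, and we then write $p\sim q$. With each link counted once, (1) reads

$$
f(x)=\sum_{\text{links}}c_{pq}\,r_{pq}(x),\qquad r_{pq}(x)=\sqrt{\|x_p-x_q\|^2+\epsilon}.
$$

As in Rosen and Xue, we assume throughout that the problem is *fully chained* (Francis and Cabot 1972): a path of links leads from each new facility to some existing facility.

For a given $x$, put $\lambda_{pq}=c_{pq}/r_{pq}(x)$ on each link. For $j=1,\ldots,n$, put $D_j=\sum_{q\sim j}\lambda_{jq}$, which is positive. The Miehle transformation $T=(T_1,\ldots,T_n)$ sends each new facility to a weighted average of its neighbors:

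$$
T_j(x)=\frac1{D_j}\sum_{q\sim j}\lambda_{jq}\,x_q .
\tag{2}
$$

It is continuous because $\epsilon>0$. Differentiating $f$ with respect to $x_j$ gives

$$
\nabla_jf(x)=\sum_{q\sim j}\lambda_{jq}(x_j-x_q)=-D_j\,\bigl(T_j(x)-x_j\bigr).
\tag{3}
$$

**Algorithm HAP**

**STEP 0.** Take any $x^0\in\mathbb R^{n\times d}$ and let $s:=0$.

**STEP 1.** Compute $x^{s+1}:=T(x^s)$.

**STEP 2.** Stop if $x^{s+1}=x^s$. Otherwise increase $s$ by one and return to Step 1.

## 2. PRELIMINARIES AND THE DESCENT PROPERTY

**Proposition 1.** *If $h=y-x\ne0$, then some link $\{p,q\}$ has $h_p\neq0$ and $h_q=0$.*

**Proof.** Follow a path of links from a facility at which $h$ is nonzero to an existing facility, at which $h$ is zero.

**Proposition 2.** *The fixed points of $T$ are the minimizers of $f$, and there is at most one.*

**Proof.** The function $u\mapsto\sqrt{\|u\|^2+\epsilon}=\|(u,\sqrt\epsilon)\|$ is strictly convex by the triangle inequality, since distinct vectors of the form $(u,\sqrt\epsilon)$ are never parallel. So every $r_{pq}$ is convex. If $x\ne y$, the link of Proposition 1 has $x_p-x_q\neq y_p-y_q$, and its term is strictly convex on the segment from $x$ to $y$. Hence $f$ is strictly convex and has at most one minimizer. By (3), $T(x)=x$ means $\nabla f(x)=0$, which characterizes the minimizers of a smooth convex function.

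The next theorem allows any subset of the new facilities to be updated. The HAP step is the case $y=T(x)$.

**Theorem 1.** *Let the problem be fully chained and $\epsilon>0$. Suppose that $y_j\in\{x_j,T_j(x)\}$ for $j=1,\ldots,n$, and let $h=y-x$. Then, with $\lambda_{pq}$ evaluated at $x$,*

$$
f(x)-f(y)\;\ge\;\frac12\sum_{\text{links}}\lambda_{pq}\,\|h_p+h_q\|^2 .
\tag{4}
$$

*In particular, $f(y)<f(x)$ unless $y=x$.*

**Proof.** By (3), $\langle\nabla_jf(x),h_j\rangle=-D_j\|h_j\|^2$ for either choice of $y_j$. Summing over $j$ and collecting the terms that belong to each link gives

$$
\sum_{\text{links}}\lambda_{pq}\langle x_p-x_q,\;h_p-h_q\rangle=-\sum_{\text{links}}\lambda_{pq}\bigl(\|h_p\|^2+\|h_q\|^2\bigr).
\tag{5}
$$

Now use, in turn, the inequality $2(r'-r)\le(r'^2-r^2)/r$ with $r=r_{pq}(x)$ and $r'=r_{pq}(y)$, equation (5), and the parallelogram law:

$$
\begin{aligned}
2f(y)-2f(x)&\le\sum_{\text{links}}\lambda_{pq}\bigl(\|h_p-h_q\|^2+2\langle x_p-x_q,\;h_p-h_q\rangle\bigr)\\
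&=\sum_{\text{links}}\lambda_{pq}\bigl(\|h_p-h_q\|^2-2\|h_p\|^2-2\|h_q\|^2\bigr)\\
&=-\sum_{\text{links}}\lambda_{pq}\,\|h_p+h_q\|^2 .
\end{aligned}
\tag{6}
$$

This is (4). If $y\ne x$, the link of Proposition 1 has $h_p+h_q\ne0$, so the decrease is strict.

## 3. GLOBAL CONVERGENCE OF THE HAP

**Theorem 2.** *Let the problem be fully chained and $\epsilon>0$. Then $f$ has a unique minimizer $x^*$, and $f(T(x))<f(x)$ for every $x\ne x^*$. For every $x^0\in\mathbb R^{n\times d}$, the HAP iterates either reach $x^*$ and stop, or converge to $x^*$.*

**Proof.** If the algorithm stops, continue its iterates as a constant sequence. Let $K$ be the convex hull of $a_1,\ldots,a_m,x_1^0,\ldots,x_n^0$. By (2), all iterates lie in the compact set $K^n$. By Theorem 1, the nonnegative numbers $f(x^s)$ are nonincreasing, so they have a limit $\ell$.

Let $z$ be an accumulation point of $\{x^s\}$. By continuity $T(z)$ is also one, so $f(T(z))=\ell=f(z)$. Theorem 1 gives $T(z)=z$, and Proposition 2 shows that $z$ is the unique minimizer $x^*$. A bounded sequence with only one accumulation point converges to it. Finally, any $x\ne x^*$ has $T(x)\ne x$, and so $f(T(x))<f(x)$.

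This completes the proof of the theorem of Rosen and Xue. Their corollary is also immediate.

**Corollary 1.** *Under the same assumptions, each $x_j^*$ belongs to the convex hull of $a_1,\ldots,a_m$.*

**Proof.** Start with every new facility at $a_1$. Then $K$ is that convex hull, and $x^*\in K^n$.

Two remarks, neither of which is needed above, relate the proof to the original one.

First, the only inequality in (6) discards $(r'-r)^2/r$ on each link. Restoring it gives the exact formula

$$
2f(x)-2f(y)=\sum_{\text{links}}\lambda_{pq}\Bigl[\|h_p+h_q\|^2+\bigl(r_{pq}(y)-r_{pq}(x)\bigr)^2\Bigr].
$$

For a link between two new facilities, $\|h_p+h_q\|^2$ is precisely the slack in inequality (16) of Rosen and Xue. They drop this term and keep the second square. Keeping the first square instead makes their two lemmas and the auxiliary problem unnecessary.

Second, the chaining assumption cannot be omitted. Two new facilities that are linked only to each other, and start at different points, trade places forever under (2). As Rosen and Xue observe, however, the assumption costs nothing in solving (1). Unchained facilities are linked only among themselves, so they can all be put at one point and removed from the problem.

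## 4. GLOBAL CONVERGENCE OF THE GAUSS-SEIDEL HAP

Let $U_j(x)$ be the point obtained from $x$ by replacing $x_j$ with $T_j(x)$. The Gauss-Seidel HAP applies $U_1,\ldots,U_n$ cyclically, and stops if a full sweep $S=U_n\circ\cdots\circ U_1$ leaves the point unchanged. Its convergence is due to Morris (1981), and Rosen and Xue gave a second proof. Here it requires no further estimate.

**Theorem 3.** *Let the problem be fully chained and $\epsilon>0$. For every initial point, the iterates of the Gauss-Seidel HAP either reach $x^*$ and stop, or converge to $x^*$.*

**Proof.** The map $S$ is continuous and carries $K^n$ into itself. Theorem 1 applies to each $U_j$, so $f(S(z))\le f(z)$ for all $z$. Equality holds only if none of the $n$ updates moves a facility. In that case $T(z)=z$, and so $z=x^*$. Thus the algorithm can stop only at $x^*$, and the argument of Theorem 2, with $S$ in place of $T$, gives $S^s(x^0)\to x^*$. The points reached within a sweep also tend to $x^*$, because each $U_j$ is continuous and fixes $x^*$.

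In summary, for a fully chained problem with $\epsilon>0$, the single inequality (4) accounts for the descent and the global convergence of both forms of the HAP.
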